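\documentclass[final,oneside,onecolumn]{article}
\usepackage[body={6in,9.5in},top=0.9in,left=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{\bf \large The Price of Heavy Tails for Stochastic Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many gradient replications are needed to minimize a smooth $\mu$-strongly convex function to accuracy $\eps$ over a polytope in $\R^d$ that is accessed by solving linear programs. Let $d_*\le d$ be the effective dimension of the polytope near the optimal solution, measured by Gaussian width. If the gradient errors are sub-Gaussian with parameter $\sigma$, the answer is $d_*\sigma^2/(\mu\eps)$. If they only have covariance at most $\sigma^2I$, and $d_*$ is at least logarithmically large, we show that the answer is $\sqrt{d\,d_*}\,\sigma^2/(\mu\eps)$. A Frank-Wolfe method with trimmed gradient estimates and Gaussian perturbations attains this bound, with no condition number in the leading term and a light-tailed termination time. No algorithm that solves polynomially many linear programs or projections does better, although on the same hard instances an algorithm that knows the polytope attains the sub-Gaussian rate. Both bounds extend to any finite number $p\ge2$ of moments.
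\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm \cite{fw} needs nothing from its feasible region except the solutions of linear programs (LPs). This makes it a natural candidate for the simulation optimization problem
\begin{equation}\label{main}
\min_{x\in\X} f(x)=\E[F(x,\xi)],
\end{equation}
where $\X\subset\R^d$ is a polytope, $f$ is smooth and $\mu$-strongly convex, and each replication returns an unbiased estimate of $\nabla f(x)$. We seek a feasible $x$ with $f(x)-f^*\le\eps$. Replications are usually the main expense.

Boonsiriphatthanajaroen and Henderson \cite{bh} analyze two Frank-Wolfe algorithms for \eqref{main}. Their sample-size bounds depend on the geometry of $\X$, and they are much larger under bounded variance than under sub-Gaussian noise. This raises a question about all such algorithms. If the feasible region is accessed through LPs, do heavier tails really require more replications, and if so, how many more?

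Robust statistics suggests that they should not. Suitable estimators of a mean perform as well under bounded covariance as the sample mean does under Gaussian noise \cite{hopkins,bm}. We show that this equivalence fails for algorithms based on LPs, and we determine by how much.

Let $\sigma$ be the size of the gradient error in any one direction, let $d_*$ be the effective dimension of $\X$ near the optimal solution (Assumption~\ref{a:dim}), and put
\[
\Lambda=\frac{\sigma}{\sqrt{\mu\eps}}.
\]
The usual guarantee for projected stochastic gradient descent is of order $d\Lambda^2$ replications. With sub-Gaussian noise, order $d_*\Lambda^2$ is necessary and sufficient. Our main result is that with bounded covariance the optimal number is, up to logarithmic factors, the \emph{geometric mean} $\sqrt{d\,d_*}\,\Lambda^2$ of the two. With $p\ge2$ moments in every direction it is
\begin{equation}\label{law}
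d_*\Lambda^2+\sqrt{d\,d_*}\;\Lambda^{p/(p-1)}.
\end{equation}
So for $p>2$ the price of heavy tails is a lower-order term in $\eps$, while for $p=2$ it multiplies the leading term by $\sqrt{d/d_*}$.

For $p=2$ the upper bound balances two requirements. Discarding gradient errors longer than $\lambda$ creates a bias of order $\sigma^2\sqrt d/\lambda$, which must be at most $\sqrt{\mu\eps}$. A retained observation can move an average of $n$ replications by $\lambda/n$, and this turns out to be harmless once it is at most $\sqrt{\mu\eps/d_*}$. Together these give $n\approx\sqrt{d\,d_*}\,\Lambda^2$. For the lower bound we build a polytope that extends in the directions of the possible outliers. Any LP whose cost vector uses the information in the outliers is then answered by a vertex made of those same outliers, and the optimal solution stays hidden.

Section~\ref{s:related} discusses earlier work and Section~\ref{s:alg} gives the algorithm. Section~\ref{s:prep} contains preparatory results. Sections~\ref{s:iter} and~\ref{s:sample} bound the numbers of iterations and replications, and Section~\ref{s:lower} proves the lower bounds.

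\section{Related Work}\label{s:related}

For the away-step algorithm, \cite{bh} proves a bound of $\mathcal O(\eps^{-1})$ iterations, with $\mathcal O(\eps^{-3})$ replications in total under bounded variance and $\mathcal O(\eps^{-2}\log\eps^{-1})$ under sub-Gaussian noise. It also shows that the number of iterations is light-tailed. Better powers of $\eps$ are known for other algorithms. If the gradient error has total variance at most $V$, conditional gradient sliding \cite{lz} needs only $\mathcal O(V/(\mu\eps))$ replications to leading order, as do projection methods \cite{gl}. Under a bound on total variance alone this cannot be improved, since all of the noise may lie along one edge of $\X$. Geometry can help only when the noise is spread over many directions, as in the sub-Gaussian assumption of \cite{bh}, where $\sigma=\rho/\sqrt d$. To isolate the effect of the tails we keep this directional scale fixed and weaken only the tail condition.

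Gaussian widths govern least squares under convex constraints and Gaussian noise \cite{crpw,chatterjee}. Instance-dependent theory for stochastic optimization is developed asymptotically in \cite{dr} and for finite samples in \cite{khamaru,jp}; see also \cite{yy} for linear objectives. Robust gradient estimates are used to obtain high-probability bounds for gradient methods in \cite{gdg} and for Frank-Wolfe methods in \cite{tbl}. Our question is different, and arises already at a constant confidence level.

The closest statistical work concerns the mean of a heavy-tailed vector. In the Euclidean norm, Gaussian performance is attainable in polynomial time \cite{hopkins}. For general norms, the bound in \cite{lm} involves a Rademacher average, and \cite{bm} obtains Gaussian-width bounds, under further conditions, by generic chaining. Neither is presented as an efficient algorithm. Evidence of computational barriers for sparse heavy-tailed means with adversarial outliers appears in \cite{dklp}. Our lower bound involves no contamination and no complexity-theoretic hypothesis; it restricts only the way in which $\X$ is accessed. We know of no earlier separation of this kind.

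Our algorithm is assembled from known ideas. It averages both gradients and solutions \cite{ns,mhk}, and it computes projections by an inner Frank-Wolfe loop \cite{lz}. Its random perturbations and their analysis by smoothing come from online learning \cite{kv,rss,alst}. The Lyapunov argument for light tails is in the spirit of \cite{bh}. Hiding a vertex from an oracle behind a ball is a classical device \cite{bgkkls}. A ball is not enough here, because the replications point towards the hidden vertex. The new step is to let the outliers themselves hide it.

Table~\ref{tab} summarizes the results. Our upper bounds use only LPs, while our lower bounds also allow exact projections. Thus, up to logarithmic factors, Frank-Wolfe methods are at no disadvantage to projection methods in any row.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
{\bf Gradient error} & {\bf Total replications} & {\bf Source}\\
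Total variance at most $d\sigma^2$ & $d\Lambda^2$ & known \cite{gl,lz}\\
Covariance at most $\sigma^2I$ & $\sqrt{d\,d_*}\,\Lambda^2$ & Theorems~\ref{t:upper}, \ref{t:lower}\\
Directional $p$th moments at most $\sigma^p$ & $d_*\Lambda^2+\sqrt{d\,d_*}\,\Lambda^{p/(p-1)}$ & Theorems~\ref{t:upper}, \ref{t:lower}\\
Sub-Gaussian with parameter $\sigma$ & $d_*\Lambda^2$ & Theorems~\ref{t:subg}, \ref{t:lower}
\end{tabular}
\caption{Optimal worst-case sample sizes, with $\Lambda^2=\sigma^2/(\mu\eps)$. The middle rows hold up to logarithmic factors, in the range of Theorem~\ref{t:lower}. Additive terms that are polylogarithmic in $1/\eps$ are omitted.\label{tab}}
\end{table}

\section{Algorithms}\label{s:alg}

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard Gaussian vector, $x^*$ is the optimal solution and $D$ is the diameter of $\X$. The letters $c,C$ denote positive universal constants.

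\begin{assp}\label{a:f}
On $\X$, the function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We are given $x_0\in\X$ and $\Gamma\ge\max\{\eps,f(x_0)-f^*\}$. Write $\kappa=L/\mu$.
\end{assp}

\begin{assp}\label{a:noise}
A replication at $x\in\X$ returns an independent copy of a random vector $G(x)$ with mean $\nabla f(x)$. For some $p\ge2$ and all $x\in\X$ and unit vectors $v$,
\[
\E|v^T(G(x)-\nabla f(x))|^p\le\sigma^p.
\]
\end{assp}

For $p=2$ this says that the covariance of $G(x)$ is at most $\sigma^2I$. The distribution of the error may depend on $x$ in any way.

\begin{assp}\label{a:dim}
For a given $d_*\in[1,d]$,
\[
\E\max\left\{Z^T(x-x^*):x\in\X,\ \|x-x^*\|\le\sqrt{\eps/\mu}\right\}\le\sqrt{d_*\,\eps/\mu}.
\]
\end{assp}

This always holds with $d_*=d$, but much smaller values are common. For example, if $\X$ is the simplex and $x^*$ has $j$ nonzero entries, it holds for every $\eps$ with $d_*=\mathcal O(j\log(ed/j))$ \cite{crpw}.

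Dividing $f,G,L,\sigma,\eps$ and $\Gamma$ by $\mu$ leaves $\kappa$, $\Lambda$ and $d_*$ unchanged. \emph{From now on we take $\mu=1$}, so that $L=\kappa$ and $\Lambda=\sigma/\sqrt\eps$.

\subsection{The Trimmed Gradient Estimate}

\begin{defn}\label{d:trim}
Let $n$ be a positive integer, let $R\ge1$ and put $\lambda=8R\sigma\sqrt d$. The \emph{$(n,R)$-trimmed estimate} at $x$ is computed as follows. Take $n$ replications and let $\tilde g$ be their coordinatewise median. Take $n$ further replications and retain those within distance $\lambda$ of $\tilde g$. Return the average of the retained vectors, or $\tilde g$ if there are none.
\end{defn}

\subsection{The Perturbed Frank-Wolfe Algorithm}

Let $\alpha=1/(16\kappa)$. In iteration $k$ we use the parameters
\begin{gather}
\eps_k=\max\{\eps,\Gamma e^{-\alpha k/4}\},\qquad
s_k=\frac1{300}\sqrt{\frac{\eps_k}{d_*}},\qquad
\eta_k=\frac{\alpha\eps_k}{128},\notag\\
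R_k=\max\left\{1,\left(\frac{23\sigma}{\sqrt{\eps_k}}\right)^{1/(p-1)}\right\},\qquad
\lambda_k=8R_k\sigma\sqrt d,\notag\\
n_k=\left\lceil\frac{10\alpha\sigma^2}{s_k^2}+\frac{15\alpha\lambda_k\sqrt{\log(ed)}}{s_k}+20+3\log_2d+4p\log_2R_k\right\rceil.\label{nk}
\end{gather}
The constants have not been optimized.

\begin{algorithm}[hbt!]
\caption{Perturbed Frank-Wolfe with trimmed gradients}\label{alg}
\begin{algorithmic}
\STATE Set $\theta_0=x_0$
\FOR{$k=0,1,2,\ldots$}
\STATE Compute the $(n_k,R_k)$-trimmed estimate $g_k$ at $x_k$
\STATE $\theta_{k+1}=(1-\alpha)\theta_k+\alpha(x_k-g_k)$
\STATE Draw an independent standard Gaussian vector $Z_k$ and set $z_k=\theta_{k+1}+s_kZ_k$
\STATE By Frank-Wolfe steps, find $v_k\in\X$ with $\frac12\|v_k-z_k\|^2\le\min_{x\in\X}\frac12\|x-z_k\|^2+\eta_k$
\STATE $x_{k+1}=(1-\alpha)x_k+\alpha v_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inner problem is deterministic and uses no replications. After $j\ge1$ standard Frank-Wolfe steps its error is at most $2D^2/(j+2)$ \cite{jaggi}. Alternatively, start the away-step algorithm at a vertex minimizing $(x_0-z_k)^Tx$, where the error is at most $D^2/2$. Let $\delta$ be the pyramidal width of $\X$. By \cite[Theorems 1 and 2]{ljj}, the error after $j$ steps is at most $\frac12D^2e^{-j\delta^2/(8D^2)}$, and the Frank-Wolfe gap, an observable upper bound on the error, is at most $D^2e^{-j\delta^2/(16D^2)}$. Running the two side by side, each iteration of Algorithm~\ref{alg} solves
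\begin{equation}\label{lps}
\mathcal O\left(\min\left\{1+\frac{LD^2}{\eps},\ \frac{D^2}{\delta^2}\log\left(2+\frac{LD^2}{\eps}\right)\right\}\right)
\end{equation}
LPs. The pyramidal width will play no part in the sample size.

\section{Preparatory Results for the Convergence Analysis}\label{s:prep}

\subsection{Results for the Gradient Estimate}

We first split the error of the trimmed estimate into a small remainder and a sum of short, centered, independent vectors.

\begin{lemma}\label{l:trim}
Let $g$ be the $(n,R)$-trimmed estimate at $x$, where $n\ge20+3\log_2d+4p\log_2R$. Then $g=\nabla f(x)+\beta+\zeta$, where $\E\|\beta\|^2\le\sigma^2R^{2-2p}$. Conditional on $\tilde g$ and on the set of retained indices, either $\zeta=0$, or $\zeta$ is a sum of some number $N$ of independent centered vectors, each with norm at most $4\lambda/n$ and covariance at most $4\sigma^2I/(nN)$.
\end{lemma}

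\begin{proof}
Write $\Delta=G(x)-\nabla f(x)$ and $\tilde\Delta=\tilde g-\nabla f(x)$. If $|\tilde\Delta_i|>y\sigma$, then at least half of the first $n$ replications err by more than $y\sigma$ in coordinate $i$. By Chebyshev's inequality and a union bound over subsets,
\[
\Prob(|\tilde\Delta_i|>y\sigma)\le(2/y)^n.
\]
Hence $\Prob(\|\tilde\Delta\|>4\sigma\sqrt d)\le d2^{-n}$. Integrating the tail gives $\E\tilde\Delta_i^4\le(16+64/(n-4))\sigma^4\le(3\sigma)^4$, so $(\E\|\tilde\Delta\|^4)^{1/4}\le3\sigma\sqrt d\le\lambda$.

Condition on a value of $\tilde g$ with $\|\tilde\Delta\|\le4\sigma\sqrt d$. Minkowski's inequality gives $\E\|\Delta\|^p\le(\sigma\sqrt d)^p$, so a replication is discarded with probability
\[
\pi\le\Prob(\|\Delta\|>4R\sigma\sqrt d)\le(4R)^{-p}\le1/16.
\]
The number $N$ of retained vectors is therefore less than $n/2$ with probability at most $2^n16^{-n/2}=2^{-n}$. Given their indices, the retained vectors are i.i.d.\ with covariance at most $\sigma^2I/(1-\pi)\preceq2\sigma^2I$, and each is within $2\lambda$ of their common mean. Since $\E\Delta=0$, H\"older's inequality shows that this mean differs from $\nabla f(x)$ by at most
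\[
\max_{\|v\|=1}\frac{|\E[v^T\Delta;\ \text{discarded}]|}{1-\pi}\le\frac{\sigma\pi^{1-1/p}}{1-\pi}\le\frac{\sigma R^{1-p}}3.
\]

On the event $E=\{\|\tilde\Delta\|\le4\sigma\sqrt d,\ N\ge n/2\}$, let $\beta$ be this bias and let $\zeta$ be the average of the centered retained vectors. The summands of $\zeta$ have norm at most $2\lambda/N$ and covariance at most $2\sigma^2I/N^2$, as required. Off $E$, let $\zeta=0$ and $\beta=g-\nabla f(x)$, so that $\|\beta\|\le\|\tilde\Delta\|+\lambda$. By the Cauchy-Schwarz inequality and the condition on $n$,
\[
\E\|\beta\|^2\le\frac{\sigma^2R^{2-2p}}9+4\lambda^2\sqrt{2d\,2^{-n}}\le\left(\frac19+\frac{\sqrt2}4\right)\sigma^2R^{2-2p}.\qedhere
\]
\end{proof}

\subsection{Results for Gaussian Smoothing}

For a function $\phi$, write $\phi_s(u)=\E\phi(u+sZ)$. The next lemma says that, after smoothing at scale $s$, increments somewhat shorter than $s$ do no more harm than Gaussian increments of comparable covariance.

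\begin{lemma}\label{l:smooth}
Let $\phi:\R^d\to\R$ be convex with $1$-Lipschitz gradient. Then $\phi_s(u)$ is nondecreasing in $s\ge0$. Let $\zeta_1,\ldots,\zeta_N$ be independent and centered, each with norm at most $a$ and covariance at most $\tau I/N$. If $s\ge\sqrt2a$, then
\[
\E\,\phi_s\Big(u+\sum_i\zeta_i\Big)\le\phi_{s+2\tau/s}(u)+\frac{\tau d}2e^{-s^2/(8a^2)}.
\]
\end{lemma}

\begin{proof}
The Hessian of $\phi$ exists almost everywhere and lies between $0$ and $I$, and $\nabla^2\phi_t(u)=\E\nabla^2\phi(u+tZ)$ for $t>0$. The map $t\mapsto\phi_t(u)$ is convex, and Gaussian integration by parts shows that its derivative is $t\tr\nabla^2\phi_t(u)\ge0$. This proves monotonicity. It also shows that, for $t\ge s$,
\begin{equation}\label{gain}
\phi_{t+2\tau/(Ns)}(u)\ge\phi_t(u)+\frac{2\tau}N\tr\nabla^2\phi_t(u).
\end{equation}

Let $t\ge s$, $\|y\|\le a$ and $\vartheta=e^{-s^2/(8a^2)}$. A change of measure gives
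\[
\nabla^2\phi_t(u+y)=\E[\varrho\,\nabla^2\phi(u+tZ)],\qquad\varrho=\exp\left(\frac{y^TZ}t-\frac{\|y\|^2}{2t^2}\right).
\]
On $\{y^TZ\le t\}$ we have $\varrho\le e$, while
\[
\E[\varrho;\ y^TZ>t]=\Prob(y^TZ>t-\|y\|^2/t)\le\Prob(y^TZ>t/2)\le\vartheta.
\]
Thus $\nabla^2\phi_t(u+y)\preceq e\nabla^2\phi_t(u)+\vartheta I$. By Taylor's theorem and \eqref{gain}, for every $u$,
\[
\E\,\phi_t(u+\zeta_i)\le\phi_t(u)+\frac\tau{2N}\left(e\tr\nabla^2\phi_t(u)+d\vartheta\right)\le\phi_{t+2\tau/(Ns)}(u)+\frac{\tau d\vartheta}{2N}.
\]
Apply this to the $N$ summands in turn, each time conditioning on those that remain.
\end{proof}

\subsection{Results for a Single Iteration}

Algorithm~\ref{alg} commutes with translations, so until the end of Section~\ref{s:sample} we take $x^*=0$ and $f^*=0$. Define
\[
q(x)=\nabla f(0)^Tx+\tfrac12\|x\|^2,\qquad h=f-q,\qquad P=h+\tfrac12q,\qquad
\phi(u)=\max_{x\in\X}\{u^Tx-q(x)\}.
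\]
Optimality of $0$ gives $q(x)\ge\frac12\|x\|^2$ on $\X$. Strong convexity shows that $h$ is convex and nonnegative on $\X$, with $h(0)=0$. The function $\phi$ is nonnegative, and it is convex with $1$-Lipschitz gradient because it is the conjugate of a $1$-strongly convex function. Finally, $u_k=\theta_k+\nabla f(0)$ satisfies
\begin{equation}\label{urec}
u_{k+1}=(1-\alpha)u_k-\alpha\nabla h(x_k)-\alpha(g_k-\nabla f(x_k)).
\end{equation}

\begin{lemma}\label{l:width}
For $s\ge0$, let $\psi(s)=\E\max_{x\in\X}\{sZ^Tx-\frac12\|x\|^2\}$. Then
\[
\E\,\phi(sZ)\le\psi(s)\le s\sqrt{d_*\eps}+s^2d_*.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $q(x)\ge\frac12\|x\|^2$. Let $Y=\eps^{-1/2}\max\{Z^Tx:x\in\X,\|x\|\le\sqrt\eps\}$. This is a nonnegative $1$-Lipschitz function of $Z$ with mean at most $\sqrt{d_*}$, so $\E Y^2\le d_*+1\le2d_*$ by the Gaussian Poincar\'e inequality. Since $\X$ is convex and contains $0$, we have $Z^Tx\le Y(\sqrt\eps+\|x\|)$ on $\X$. Hence $sZ^Tx-\frac12\|x\|^2\le sY\sqrt\eps+\frac12s^2Y^2$, and we take expectations.
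\end{proof}

The next inequality is deterministic. It moves the error $\zeta$ next to the old vector $u_k$, and it frees a fraction of the perturbation with which to absorb that error.

\begin{lemma}\label{l:step}
Suppose $g_k=\nabla f(x_k)+\beta+\zeta$. Put $s=s_k$, $\alpha'=\alpha/(1-\alpha)$ and $s'=(1-\alpha')s$. Then
\begin{align*}
P(x_{k+1})+\phi(u_{k+1}+sZ_k)\le{}&\left(1-\tfrac{3\alpha}4\right)P(x_k)+(1-\alpha)\phi(u_k+s'Z_k-\alpha'\zeta)\\
&+\tfrac\alpha4\phi(8sZ_k)+4\alpha\|\beta\|^2+\eta_k.
\end{align*}
\end{lemma}

\begin{proof}
Write $x=x_k$ and $v=v_k$. Convexity gives $\nabla h(x)^Tx\ge h(x)$, and
\[
\tfrac12\kappa\alpha^2\|v-x\|^2\le2\kappa\alpha^2(q(v)+q(x))=\tfrac\alpha8(q(v)+q(x)).
\]
By smoothness, therefore,
\[
h(x_{k+1})\le(1-\alpha)h(x)+\alpha\nabla h(x)^Tv+\tfrac\alpha8(q(v)+q(x)).
\]
Adding half of $q(x_{k+1})\le(1-\alpha)q(x)+\alpha q(v)$ gives
\begin{equation}\label{primal}
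P(x_{k+1})\le\left(1-\tfrac{3\alpha}4\right)P(x)+\alpha\nabla h(x)^Tv+\tfrac{5\alpha}8q(v).
\end{equation}

The accuracy condition on $v$ says exactly that $\phi(u_{k+1}+sZ_k)\le(u_{k+1}+sZ_k)^Tv-q(v)+\eta_k$. By \eqref{urec},
\[
u_{k+1}+sZ_k=(1-\alpha)(u_k+s'Z_k-\alpha'\zeta)+\alpha(2sZ_k-\nabla h(x)-\beta).
\]
Hence
\[
\phi(u_{k+1}+sZ_k)\le(1-\alpha)\phi(u_k+s'Z_k-\alpha'\zeta)+\alpha\left[(2sZ_k-\nabla h(x)-\beta)^Tv-q(v)\right]+\eta_k.
\]
Now $2sZ_k^Tv\le\frac14\phi(8sZ_k)+\frac14q(v)$ by the definition of $\phi$, and $-\beta^Tv\le4\|\beta\|^2+\frac1{16}\|v\|^2\le4\|\beta\|^2+\frac18q(v)$. When we add \eqref{primal}, all terms involving $v$ cancel.
\end{proof}

\section{Iteration Complexity}\label{s:iter}

Let $\mathcal F_k$ be generated by the iterations before iteration $k$, and let $T_\eps=\inf\{k:f(x_k)-f^*\le\eps\}$. Our Lyapunov function is
\[
\Phi_k=P(x_k)+\phi_{s_k}(u_k).
\]
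It is $\mathcal F_k$-measurable, and $f(x_k)-f^*\le2\Phi_k$.

\begin{thm}\label{t:drift}
Under Assumptions~\ref{a:f}--\ref{a:dim},
\[
\E[\Phi_{k+1}\mid\mathcal F_k]\le\left(1-\frac{3\alpha}4\right)\Phi_k+\frac{\alpha\eps_k}{32}.
\]
\end{thm}

\begin{proof}
All expectations are conditional on $\mathcal F_k$. Decompose $g_k$ as in Lemma~\ref{l:trim} and use the notation of Lemma~\ref{l:step}. Since $\alpha\le1/16$, we have $\alpha'\le16\alpha/15$ and $s'\ge14s/15$.

We apply Lemma~\ref{l:smooth} at scale $s'$ to $-\alpha'\zeta$, conditionally as in Lemma~\ref{l:trim}, with $a=4\alpha'\lambda_k/n_k$ and $\tau=4\alpha'^2\sigma^2/n_k$. The first term of \eqref{nk} ensures that $2\tau/s'\le\alpha's=s-s'$, and in particular that $\tau\le\alpha s^2$. The second term ensures that $s'/a\ge3\sqrt{\log(ed)}$. Therefore
\begin{equation}\label{absorb}
\E\,\phi(u_k+s'Z_k-\alpha'\zeta)\le\phi_s(u_k)+\alpha s^2.
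\end{equation}

The vector $Z_k$ is independent of $u_{k+1}$, and $s_{k+1}\le s$. So the left side of Lemma~\ref{l:step} has expectation at least $\E\Phi_{k+1}$, and
\[
\E\Phi_{k+1}\le\left(1-\tfrac{3\alpha}4\right)\Phi_k+\alpha\left(s^2+\tfrac14\psi(8s)+4\E\|\beta\|^2+\eta_k/\alpha\right).
\]
Each of the four terms in the last bracket is at most $\eps_k/128$. This is clear for the first and the last. For the second, Lemma~\ref{l:width} gives $\frac14\psi(8s)\le(2/300+16/300^2)\eps_k$. For the third, Lemma~\ref{l:trim} gives $4\E\|\beta\|^2\le4\eps_k/23^2$.
\end{proof}

\begin{thm}\label{t:iter}
Under Assumptions~\ref{a:f}--\ref{a:dim}, let $K=\lceil64\kappa\log(4\Gamma/\eps)\rceil$. Then $\E f(x_k)-f^*\le\eps/4$ for all $k\ge K$, so $x_K$ is $\eps$-optimal with probability at least $3/4$. Moreover, for every integer $j\ge0$,
\[
\Prob(T_\eps>K+j)\le\tfrac14e^{-j/(32\kappa)}.
\]
\end{thm}

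\begin{proof}
We have $P(x_0)\le\Gamma$ and $\|x_0\|^2\le2\Gamma$. Since $x_0^Tx-\frac14\|x\|^2\le\|x_0\|^2$,
\[
\phi_{s_0}(u_0)=\E\max_{x\in\X}\left\{(x_0+s_0Z)^Tx-\tfrac12\|x\|^2\right\}\le\|x_0\|^2+\tfrac12\psi(2s_0)\le3\Gamma.
\]
Thus $\Phi_0\le4\Gamma$. As $\eps_{k+1}\ge(1-\alpha/4)\eps_k$, Theorem~\ref{t:drift} and induction give
\[
\E\Phi_k\le4\Gamma e^{-3\alpha k/4}+\eps_k/16.
\]
For $k\ge K$ we have $e^{-\alpha k/4}\le\eps/(4\Gamma)\le1/4$. Hence $\eps_k=\eps$ and $\E\Phi_k\le\eps/8$, which proves the first claim.

For $k\ge K$, on the event $\{T_\eps>k\}$ we have $\Phi_k>\eps/2$, so Theorem~\ref{t:drift} gives $\E[\Phi_{k+1}\mid\mathcal F_k]\le(1-\alpha/2)\Phi_k$ there. Iterating,
\[
\frac\eps2\Prob(T_\eps>K+j)\le\E[\Phi_{K+j};\ T_\eps>K+j]\le e^{-\alpha j/2}\,\frac\eps8.\qedhere
\]
\end{proof}

By \eqref{lps}, the number of LPs solved in $K$ iterations is polynomial in $\kappa$, $LD^2/\eps$ and $\log(\Gamma/\eps)$, uniformly over polytopes. For a fixed problem it is $\mathcal O(\log^2\eps^{-1})$.

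\section{Sample Size Complexity}\label{s:sample}

\subsection{The Bounded Moment Case}

\begin{thm}\label{t:upper}
Suppose that Assumptions~\ref{a:f}--\ref{a:dim} hold and $\Lambda\ge1$. Let
\[
n_\eps=d_*\Lambda^2+\sqrt{d\,d_*\log(ed)}\;\Lambda^{p/(p-1)}+\kappa\log(4\Gamma/\eps)\log(ed\Lambda).
\]
Algorithm~\ref{alg} uses at most $Cn_\eps$ replications to produce $x_K$, which is $\eps$-optimal with probability at least $3/4$. For every $y\ge0$, the number of replications used before $T_\eps$ exceeds $C(1+y)n_\eps$ with probability at most $e^{-y}$.
\end{thm}

\begin{proof}
Let $\Lambda_k=\sigma/\sqrt{\eps_k}\le\Lambda$. Then $R_k\le(23\Lambda)^{1/(p-1)}$, so \eqref{nk} gives
\begin{equation}\label{nkbound}
n_k\le C\alpha\Lambda_k\left(d_*\Lambda+\sqrt{d\,d_*\log(ed)}\;\Lambda^{1/(p-1)}\right)+C\log(ed\Lambda).
\end{equation}
For $k<K$, the definition of $K$ gives $\eps_k\ge\frac\eps4e^{\alpha(K-1-k)/4}$. Hence $\sum_{k<K}\alpha\Lambda_k\le C\Lambda$ and $\sum_{k<K}2n_k\le Cn_\eps$. By \eqref{nkbound}, a further $\lceil2y/\alpha\rceil$ iterations use at most $C(1+y)n_\eps$ replications. Both claims now follow from Theorem~\ref{t:iter}.
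\end{proof}

\subsection{The Sub-Gaussian Case}

For comparison we record what the same argument gives under the tail condition of \cite{bh}.

\begin{assp}\label{a:subg}
Replications are independent and unbiased, and $\E\exp(v^T(G(x)-\nabla f(x)))\le\exp(\sigma^2\|v\|^2/2)$ for all $x\in\X$ and $v\in\R^d$.
\end{assp}

We use the following result of van Handel \cite[Theorem 1.1]{vh}. There is a universal constant $c_0$ such that, if $Y$ is a centered random vector with $\Prob(|v^TY|>y)\le2e^{-y^2/2}$ for all unit vectors $v$ and $y\ge0$, then $\E\varphi(Y)\le\E\varphi(c_0Z)$ for every convex $\varphi:\R^d\to\R$.

\begin{thm}\label{t:subg}
Suppose that Assumptions~\ref{a:f}, \ref{a:dim} and~\ref{a:subg} hold. In Algorithm~\ref{alg}, let $g_k$ be the ordinary average of $n_k=\lceil c_0^2\alpha\sigma^2/s_k^2\rceil$ replications. Then the conclusions of Theorem~\ref{t:iter} hold, and $x_K$ is produced with at most $C(d_*\Lambda^2+\kappa\log(4\Gamma/\eps))$ replications.
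\end{thm}

\begin{proof}
Take $\beta=0$ and $\zeta=g_k-\nabla f(x_k)$ in Lemma~\ref{l:step}. The cited result applies to $-\sqrt{n_k}\,\zeta/\sigma$. It bounds the left side of \eqref{absorb} by $\phi_t(u_k)$, where
\[
t=\sqrt{s'^2+\frac{c_0^2\alpha'^2\sigma^2}{n_k}}\le s'+\frac{c_0^2\alpha'^2\sigma^2}{2n_ks'}\le s.
\]
So \eqref{absorb} holds, and the rest of Section~\ref{s:iter} is unchanged. Sum $n_k\le1+C\alpha\Lambda_kd_*\Lambda$ as before.
\end{proof}

\section{Lower Bounds on the Sample Size}\label{s:lower}

\begin{defn}
An \emph{$(n,Q)$-algorithm} is given $x_0$ and the numerical parameters in our assumptions. Adaptively, and possibly at random, it requests at most $n$ replications and solves at most $Q$ subproblems, and then it returns a point. In a subproblem it chooses a function on $\R^d$ that is either linear, or differentiable and strictly convex, and receives the lexicographically largest minimizer of that function over $\X$. It has no other access to $\X$. Its own computation is unrestricted.
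\end{defn}

This class contains the Frank-Wolfe variants built on LPs over $\X$, with any gradient estimator. It also contains projected gradient methods, and mirror descent with any differentiable, strictly convex mirror map on $\R^d$ that the algorithm can construct.

\begin{thm}\label{t:lower}
For each $p\ge2$ there are constants $c_p,C_p>0$ with the following property. Let $Q\ge1$, $\Lambda\ge C_p$ and $C_p\log(2Qd)\le d_*\le d$. Suppose that an $(n,Q)$-algorithm returns an $\eps$-optimal solution with probability at least $1/4$ on every instance in $\R^d$ satisfying Assumptions~\ref{a:f}--\ref{a:dim} with $\kappa=1$ and $\Gamma=C_p\eps$. Then
\[
n\ge c_p\left(d_*\Lambda^2+\sqrt{\frac{d\,d_*}{\log(2Qd)}}\;\Lambda^{p/(p-1)}\right).
\]
With Assumption~\ref{a:subg} in place of Assumption~\ref{a:noise}, we have $n\ge cd_*\Lambda^2$ for every $Q$ and every $d_*\in[1,d]$.
\end{thm}

Together with Theorem~\ref{t:upper}, this establishes \eqref{law}. The main work is the second term.

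\subsection{The Hard Instances}

To simplify notation we construct instances in $\R\times\R^d$, with $d_*\le d+1$. The shift in dimension affects only the constants. Define
\[
M=\lceil d^{p+1}\rceil,\qquad t=\sqrt{8\log(100QM)},\qquad
\ell=\left\lfloor\frac{d_*}{(5000\,t)^2}\right\rfloor,\qquad
m=\left\lfloor\frac{\sqrt{d\ell}}4\right\rfloor,\qquad
\rho=4t\sqrt{\frac\ell d}.
\]
If $C_p$ is large enough, then $d\ge1000$ and $1\le\ell\le m\le d/16$. Also $t\ge4$.

Draw $\omega\sim N(0,I/d)$ and independent standard Gaussian vectors $W_1,\ldots,W_M$ in $\R^d$. Put
\[
a_j=\omega+W_j,\qquad\bar a=\frac1M\sum_{j=1}^Ma_j,\qquad
y_S=\frac1{\sqrt{|S|d}}\sum_{j\in S}a_j,
\]
where $S$ ranges over the subsets of $\{1,\ldots,M\}$ with $1\le|S|\le\ell$. Fix a polytope $\mathcal B$ that contains the ball of radius $\rho$ about $0$ and lies in the ball of radius $2\rho$. The feasible region is a pyramid:
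\[
\K=\conv\big(\mathcal B\cup\{y_S\}_S\cup\{\bar a\}\big),\qquad
\X=\{(z,zy):0\le z\le4\sigma,\ y\in\K\}.
\]
For given $Q$, this polytope does not depend on $\eps$.

Let $r=4\sqrt\eps$, $A=300\sqrt p$ and $\pi=(8A/\Lambda)^{p/(p-1)}$, which is at most $1$ when $C_p\ge8A$. The objective function and the replications are
\[
f(x)=\tfrac12\|x\|^2-x^Tx^*,\qquad x^*=r(1,\bar a),\qquad
G(x)=x-r\left(1,\frac B\pi a_J\right),
\]
where $B$ is Bernoulli$(\pi)$ and $J$ is uniform on $\{1,\ldots,M\}$, independently in each replication. Then $x^*\in\X$, $\E G(x)=\nabla f(x)$ and $f(x)-f^*=\frac12\|x-x^*\|^2$. The starting point is $x_0=0$. Write $w(\K)=\E\max_{y\in\K}Z^Ty$, with the expectation over $Z$ only.

\begin{lemma}\label{l:valid}
With probability at least $0.96$, all of the following hold:
\[
\|\omega\|\le2,\qquad\|\bar a-\omega\|\le d^{-1/2},\qquad
\max_{\|v\|=1}\Big(\frac1M\sum_j|v^Ta_j|^p\Big)^{1/p}\le A,\qquad w(\K)\le900\,t\sqrt\ell.
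\]
When they do, the instance satisfies Assumptions~\ref{a:f}--\ref{a:dim} with $\kappa=1$ and $\Gamma=80\eps$.
\end{lemma}

\begin{proof}
We show that each inequality fails with probability at most $0.01$. For the first, $\|\omega\|^2$ has mean $1$ and variance $2/d$. For the second, $\E\|\bar a-\omega\|^2=d/M\le d^{-2}$.

For the third we use Chevet's inequality in the form due to Gordon \cite{gordon}: for $p\ge2$, the expected $\ell_2\to\ell_p$ norm of an $M\times d$ standard Gaussian matrix is at most $\sqrt d+\E\|Z'\|_p$, where $Z'$ is standard Gaussian in $\R^M$. Since $\E\|Z'\|_p\le\sqrt pM^{1/p}$, the maximum in the third inequality has mean at most $\E\|\omega\|+M^{-1/p}\sqrt d+\sqrt p\le3\sqrt p$. Apply Markov's inequality.

For the fourth, condition on $Z$. The variables $0$, $Z^T\bar a$ and $Z^Ty_S$ are centered Gaussians with variance at most $2\|Z\|^2/d$, and there are at most $(3M)^\ell$ of them. Averaging over $Z$, their maximum has mean at most $2\sqrt{\ell\log(3M)}\le t\sqrt\ell$. The set $\mathcal B$ contributes at most $2\rho\sqrt d=8t\sqrt\ell$. So $\E w(\K)\le9t\sqrt\ell$, and Markov's inequality applies again.

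Now suppose that all four hold. Then $f(0)-f^*=\frac12r^2(1+\|\bar a\|^2)\le80\eps$. In any unit direction, the $L^p$ norm of the gradient error is at most $2rA\pi^{1/p-1}=\sigma$. A point $(z,zy)\in\X$ within $\sqrt\eps$ of $x^*$ has $|z-r|\le\sqrt\eps$, and so $zy\in5\sqrt\eps\,\K$ because $0\in\K$. The expectation in Assumption~\ref{a:dim} is therefore at most $\sqrt\eps\,(1+5w(\K))\le\sqrt{d_*\eps}$.
\end{proof}

\subsection{The Outliers Hide the Solution}

Suppose that the replications have revealed only $a_1,\ldots,a_m$. Given these vectors,
\begin{equation}\label{post}
\omega\sim N\left(\hat\omega,\frac I{d+m}\right),\qquad\hat\omega=\frac1{d+m}\sum_{j\le m}a_j.
\end{equation}
The part of $\K$ that can be built from them is
\[
\K_0=\conv\big(\mathcal B\cup\{y_S:S\subseteq\{1,\ldots,m\}\}\big).
\]

\begin{defn}
A unit vector $v\in\R^d$ is \emph{blind} if $v^Ta_j\le t$ for all $j>m$ and $v^T(\bar a-\hat\omega)\le2t/\sqrt d$.
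\end{defn}

A blind vector may correlate arbitrarily well with $\hat\omega$, and so it may use everything that the data say about $\omega$. It still reveals nothing new.

\begin{lemma}\label{l:mask}
If $v$ is blind, then $v^Ty$ has the same set of maximizers over $\K$ as over $\K_0$.
\end{lemma}

\begin{proof}
Let $H=\max_{y\in\K}v^Ty$, so that $H\ge\rho$. It suffices to show that $H$ is attained neither at $\bar a$ nor at any $y_S$ with $S\not\subseteq\{1,\ldots,m\}$.

The average of $y_S$ over the subsets of $\{1,\ldots,m\}$ of size $\ell$ is $m^{-1}\sqrt{\ell/d}\sum_{j\le m}a_j$. Hence $\hat\omega$ is a point of $\K_0$ multiplied by a factor between $0$ and $m/\sqrt{d\ell}\le1/4$. It follows that
\[
v^T\bar a\le\frac H4+\frac{2t}{\sqrt d}\le\frac H4+\frac\rho2<H.
\]
Next let $S$ have size $i$ and contain an index $j>m$. Separating $a_j$ from the other terms, and using $H\ge\rho\ge4t\sqrt{i/d}$, we get
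\[
v^Ty_S\le\sqrt{\frac{i-1}i}\,H+\frac t{\sqrt{id}}\le H-\frac H{2i}+\frac t{\sqrt{id}}<H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\textit{Part I: the second term.} Suppose that $n\le m/(100\pi)$, and run the algorithm on the random instance above. Generate its internal randomness and the $n$ pairs $(B,J)$ in advance. These are independent of $\omega$ and the $W_j$. With probability at least $0.99$, at most $m$ of the variables $B$ equal $1$. Condition on such an outcome. After relabeling, the corresponding indices $J$ lie in $\{1,\ldots,m\}$.

Let $\X_0\subseteq\X$ be the pyramid with $\K_0$ in place of $\K$. Consider the \emph{reference run}, in which subproblems are solved over $\X_0$ and replications are computed by the same formula for $G$. The whole reference run is a function of $a_1,\ldots,a_m$.

Each answer $x^\circ$ in the reference run maximizes a linear function $(b_0,b)^Tx$ over $\X_0$, where $(b_0,b)$ is the negative gradient at $x^\circ$ of the submitted function. Attach to this subproblem the unit vector $v=b/\|b\|$, or the first coordinate vector of $\R^d$ if $b=0$. We claim that if $v$ is blind, then the answer over $\X$ is also $x^\circ$.

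Indeed, $(b_0,b)^Tx$ has the same maximum value over $\X$ and $\X_0$. This is clear if $b=0$, and follows from Lemma~\ref{l:mask} otherwise. So $x^\circ$ satisfies the first-order optimality condition over $\X$, which settles the strictly convex case. For a linear function with $b\ne0$, Lemma~\ref{l:mask} shows that the optimal faces coincide. For a linear function with $b=0$, the answer is $0$ if $b_0<0$. Otherwise it is $4\sigma(1,y)$, where $y$ is the lexicographically largest point of the base. This point maximizes $v^Ty$, so Lemma~\ref{l:mask} applies again.

The attached vectors are functions of $a_1,\ldots,a_m$. They are therefore independent of $\omega-\hat\omega$ and of $W_j$ for $j>m$. By \eqref{post} and a union bound, with probability at least $1-QMe^{-t^2/8}=0.99$ they all satisfy
\[
v^TW_j\le t/2\quad(j>m),\qquad v^T(\omega-\hat\omega)\le t/\sqrt d.
\]
On the event of Lemma~\ref{l:valid} they are then all blind. By induction over the requests, the actual run coincides with the reference run.

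Let $r\hat y$ be the last $d$ coordinates of the output of the reference run. A ball has the greatest Gaussian probability when it is centered at the mean, so \eqref{post} gives
\[
\Prob(\|\hat y-\omega\|\le1/2)\le\Prob\left(\chi_d^2\le(d+m)/4\right)\le8/d\le0.01.
\]
On the event of Lemma~\ref{l:valid}, however, an $\eps$-optimal output has $\|\hat y-\omega\|\le\sqrt{2\eps}/r+d^{-1/2}\le1/2$.

So with probability at least $0.93$ the instance satisfies the assumptions and the algorithm fails. Some fixed valid instance then has failure probability at least $0.93$, a contradiction. We conclude that
\[
n>\frac m{100\pi}\ge c_p\sqrt{\frac{d\,d_*}{\log(2Qd)}}\;\Lambda^{p/(p-1)}.
\]

\textit{Part II: the first term.} This is a standard Bayesian argument. Let $j=\lfloor d_*\rfloor$ and $\nu=C_1\eps/j$, for a large universal constant $C_1$. Draw $x^*\sim N(0,\nu I_j)$ in a $j$-dimensional coordinate subspace, and let $\X$ be a fixed cube about $x_0=0$ in that subspace. Let $f(x)=\frac12\|x-x^*\|^2$, with gradient errors distributed as $N(0,\sigma_0^2I)$. Take $\sigma_0=\sigma/\sqrt p$ for Assumption~\ref{a:noise} and $\sigma_0=\sigma$ for Assumption~\ref{a:subg}.

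If the cube is large enough, then with probability at least $0.98$ we have $x^*\in\X$ and $f(0)\le50C_1\eps$, and the instance is valid. If $n\le\sigma_0^2/\nu$, the posterior of $x^*$ is Gaussian with covariance at least $\nu I_j/2$. Any output is then within $\sqrt{2\eps}$ of $x^*$ with probability at most $\Prob(\chi_j^2\le4j/C_1)\le(4e/C_1)^{j/2}\le0.01$. Hence $n>\sigma_0^2/\nu\ge cd_*\sigma_0^2/\eps$. Combining the two parts completes the proof.
\end{proof}

In Part I a replication reveals the entire sample function $\frac12\|x\|^2-r\,x^T(1,Ba_J/\pi)$. The lower bound therefore also covers methods that use function values or common random numbers, including sample average approximation.

The obstacle is the access to $\X$, and not a lack of information in the replications, as our last result shows.

\begin{thm}
On any instance satisfying the inequalities of Lemma~\ref{l:valid}, an algorithm that knows $\X$ can find an $\eps$-optimal solution with probability at least $3/4$ using $Cd_*\Lambda^2$ replications.
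\end{thm}

\begin{proof}
By Sudakov's inequality, $\K$ contains a $(1/40)$-net of size at most $\exp(Cw(\K)^2)\le e^{Cd_*}$. Call the points $r(1,y)$, with $y$ in the net, candidates. They are feasible, and one of them, say $x'$, is within $\sqrt\eps/10$ of $x^*$.

The vector $-G(0)$ has mean $x^*$ and covariance at most $\sigma^2I$. Form $\mathcal O(d_*)$ batch means, each from $\lceil400\Lambda^2\rceil$ replications. For each unit vector $v$ parallel to the difference of two candidates, estimate $v^Tx^*$ by the median of the projected batch means. By the inequalities of Chebyshev and Hoeffding and a union bound, all of these estimates are accurate to $\sqrt\eps/10$ with probability at least $3/4$.

Return any candidate that agrees with every estimate to within $\sqrt\eps/5$. On this event $x'$ qualifies, and any other qualifying candidate is within $2\sqrt\eps/5$ of $x'$. The output is thus within $\sqrt\eps/2$ of $x^*$, and so it is $\eps$-optimal.
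\end{proof}

Theorem~\ref{t:lower} is a worst-case statement over polytopes, and it does not rule out better methods for a polytope of known structure such as the simplex. It shows that any general method that improves substantially on \eqref{law} must use more about the feasible region than the solutions of polynomially many LPs or projections. A logarithmic gap remains between Theorems~\ref{t:upper} and~\ref{t:lower}, and we have not tried to optimize the dependence on $\kappa$ in the additive term.

\end{document}
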